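\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Rare-Event Simulation for Piecewise Linear Predictors\\ with Dimension-Free Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the probability $p$ that a ReLU network or a random forest with Gaussian input exceeds a threshold. The importance sampling scheme of Bai, Huang, Lam and Zhao solves one mixed integer program (MIP) per dominating point, and its relative error grows at most polynomially in the threshold. Both the number of programs and the relative error can be exponential in the input dimension. For any $k\ge1$, we give a nonnegative unbiased estimator that has variance at most $p^2/k$ and solves at most $16k+2$ MIPs on average. These bounds hold for every predictor, dimension, threshold and Gaussian distribution. The programs have polynomial size and search for dominating points inside a random lattice. We also show that one MIP containing $n$ copies of the predictor estimates $p$ with relative root mean squared error $O(1/n)$, again with an absolute constant.
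\end{abstract}

\section{Introduction}

Neural networks and tree ensembles now take part in decisions whose failure is costly, such as those of automated vehicles. One way to assess such a predictor is to model its input as random and ask for the probability of a bad output \cite{webb,BHLZ}. For a well-trained model this probability is tiny, and crude Monte Carlo rarely sees the event. A safety assessment therefore needs variance reduction, preferably with a guarantee that holds for the given model and at the given threshold.

Bai, Huang, Lam and Zhao \cite{BHLZ} developed importance sampling (IS) for $p=P(g(X)\ge\gamma)$, where $g$ is piecewise linear and $X$ is a Gaussian vector in $\R^d$. They locate all dominating points of the event by a sequence of mixed integer programs (MIPs), and sample from a mixture of Gaussians centered at these points. Their main theorem states that, for fixed $g$, the ratio $E[Z^2]/p^2$ of the resulting estimator $Z$ grows at most polynomially as $\gamma\to\infty$.

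This guarantee has three limitations. First, the polynomial can have degree $d$, and no other mixture of mean shifts avoids this. Second, a network with $O(d)$ neurons can have $2^d$ dominating points, each requiring its own MIP. Section~\ref{sec:example} exhibits both effects. Third, the theorem assumes $p>0$ for all $\gamma$, which excludes bounded predictors such as forests, and it gives no bound at a fixed threshold.

We remove all three limitations. For any $k\ge1$, our main result (Theorem~\ref{thm:main}) gives an estimator $Z\ge0$ with
\begin{equation}\label{eq:headline}
E[Z]=p,\qquad \frac{E[Z^2]}{p^2}\le 1+\frac1k,\qquad E[\text{number of MIPs solved}]\le 16k+2 .
\end{equation}
No constant here depends on $g$, $d$, $\gamma$ or the input distribution. The event need not be convex or have a unique most likely point. If the programs may grow with the accuracy, one MIP suffices (Theorem~\ref{thm:single}).

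The method starts from a variance formula that needs only pairwise independent samples. An exponentially long list of such samples can be written as an arithmetic progression modulo one, and membership in this list is a linear constraint in integer variables. A MIP solver can therefore find the few samples that hit the event without generating the others. We let the length of the list depend on the location of the sample, in proportion to the Gaussian density there. The search for hits then becomes a dominating point problem with a penalty on the sample index, and the expected number of hits is $O(k)$ whatever the shape of the event.

Our guarantees concern the number and size of the programs. The lattice constraints may make each program much harder for a solver than those of \cite{BHLZ}, and we report no numerical experiments. In the regime of \cite{BHLZ}, where $g$ is fixed and $\gamma$ grows, we do show that each of the programs behind \eqref{eq:headline} can be solved in time polynomial in $\log\gamma$. We also give an ordinary IS density, with no optimization during sampling, whose relative error is bounded by a function of $d$ alone.

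Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} sets up the problem. The estimators and their guarantees are in Section~\ref{sec:method}, and the MIP formulation is in Section~\ref{sec:mip}. Section~\ref{sec:example} compares the schemes on an example. All proofs are in Section~\ref{sec:proofs}.

\section{Related Work}\label{sec:lit}

Mixtures over dominating points go back to \cite{SB}, and \cite{GW} shows what can happen when a point is omitted. The authors of \cite{BHLZ} later proposed keeping only the most significant points, under an efficiency criterion that gives up control of the variance \cite{BHLZ2}. The effect of dimension on such schemes is studied in \cite{BDL}, and \cite{SF} treats exit problems for random walks with combinatorially many rare regions.

Stronger guarantees are known under geometric assumptions. Minimax tilting \cite{botev} has vanishing relative error for a class of linearly constrained Gaussian probabilities, and conditional IS \cite{AZ} has bounded relative error for convex sets. For a union of listed half-spaces, \cite{OMC} bounds the relative error in terms of their number. Two recent papers \cite{LRSS,WKT} treat a smooth boundary with a unique most likely point. They obtain bounded or vanishing relative error after restriction to a high-probability event, and the bounds of \cite{WKT} are non-asymptotic and polynomial in $d$. Methods for convex sets can be applied piece by piece, as is done for volumes in \cite{BF,SSM}. This requires listing the pieces, of which there may be exponentially many.

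Our method is closest to counting by hashing. Stockmeyer \cite{stock} showed that polynomially many NP queries approximate the size of a discrete set, and he used Cartesian powers to sharpen the approximation. The WISH algorithm \cite{WISH} estimates discrete weighted sums by optimizing under random parity constraints. Estimating a count from the smallest hash values is standard \cite{BJKST,PVBM}, and its weighted relatives include priority sampling \cite{DLT} and the Gumbel-max method \cite{MTM}. For real variables, \cite{CDM} discretizes the space and obtains an additive error. With a fine enough discretization of a rational model, Stockmeyer's theorem also yields a biased relative approximation of $p$ from polynomially many NP queries, and we do not claim that as new. The pairwise independent points that we use are the random Weyl samples of Sugita and Takanobu \cite{ST}.

Our contribution is to combine these ideas with the dominating point program so as to obtain \eqref{eq:headline}. To our knowledge, no earlier estimator for this problem is exactly unbiased, has an absolute variance bound, and uses a bounded expected number of programs. The input is not discretized, and the predictor keeps its usual formulation \cite{TT,misic}.

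\section{Problem Setting}\label{sec:setting}

\subsection{Rare-Event Probability Estimation}

Let $X\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite. Write $X=\mu+AY$, where $AA^T=\Sigma$ and $Y\sim N(0,I_d)$ has density $\phi$. We set
\[
S=\{y\in\R^d: g(\mu+Ay)\ge\gamma\},\qquad p=P(Y\in S),
\]
and assume that $p>0$ at the threshold of interest. The Euclidean norm is denoted by $|\cdot|$.

We call $g$ \emph{piecewise linear} if $\R^d$ is covered by finitely many polyhedra with disjoint nonempty interiors, and $g$ is affine on each interior. Continuity is not required, so forests are included. Outside finitely many hyperplanes, $S$ then coincides with a union of closed polyhedra $S_1,\dots,S_R$ with disjoint nonempty interiors. We call these the \emph{pieces} of $S$.

\subsection{Importance Sampling}

Given a density $\tilde f$ that is positive on $S$, ordinary IS draws $\tilde Y\sim\tilde f$ and returns
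\begin{equation}\label{eq:IS}
Z=I(\tilde Y\in S)\,\phi(\tilde Y)/\tilde f(\tilde Y).
\end{equation}
The relative error of an unbiased estimator $Z$ is $\sqrt{\Var(Z)}/p$. It is said to be bounded if $E[Z^2]/p^2$ stays bounded as $\gamma\to\infty$. The theorem of \cite{BHLZ} takes $\tilde f$ to be the equal-weight mixture of the laws $N(a,I_d)$ over all dominating points $a$, and proves the weaker property that this ratio is at most polynomial in $\gamma$.

We seek a known numerical bound on the ratio that is valid for all instances. Such a bound gives confidence intervals through Chebyshev's inequality, with no need to estimate a variance.

\section{Efficient Importance Sampling via Random Lattices and Sequential Mixed Integer Programming}\label{sec:method}

For $w>0$, let $Q=[-w/2,w/2)^d$ and $L(y)=w^d\phi(y)$. On $Q$, the function $L$ is the likelihood ratio of the Gaussian law to the uniform law. Our procedures use two parameters, which set the size of the programs.

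\begin{definition}\label{def:adm}
Let $0<\eta<1$. A pair $(w,H)$, with $H$ a positive integer, is \emph{$\eta$-admissible} if
\[
2^{d/2}e^{-w^2/16}\le\eta p
\qquad\text{and}\qquad
L(y)\le 2^Hp\quad\text{for almost every }y\in S .
\]
\end{definition}

Admissible pairs always exist. Any lower bound $0<p_0\le p$ gives one, namely $w=4\sqrt{d+\ln(1/(\eta p_0))}$ and $H=\lceil\log_2(w^d/p_0)\rceil$. Section~\ref{sec:param} gives an explicit pair that needs no information about $p$.

Fix positive integers $n$ and $\ell$. Draw $\xi,\theta$ independently and uniformly from $[0,1)^{nd}$, and put
\begin{equation}\label{eq:weyl}
Y_m=w\left(\{\xi+m\theta\}-\tfrac12\mathbf 1\right)\in Q^n,\qquad m=0,1,\dots,2^\ell-1,
\end{equation}
where the braces denote coordinatewise fractional parts. We refer to these points as the \emph{lattice}. Let $\lambda(m)$ be the number of binary digits of $m$, with $\lambda(0)=0$. For $y=(y^{(1)},\dots,y^{(n)})$, let $L_n(y)=\prod_iL(y^{(i)})$. Our basic optimization problem is
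\begin{equation}\label{eq:Pi}
\Pi(n,\ell):\qquad T=\min\{\tau_m:\ 0\le m<2^\ell,\ Y_m\in S^n\},
\qquad \tau_m=\frac{2^{\lambda(m)}}{L_n(Y_m)},
\end{equation}
with $T=\infty$ if it is infeasible. Note that
\begin{equation}\label{eq:obj}
\ln\tau_m=\tfrac12|Y_m|^2+\lambda(m)\ln2+nd\ln(\sqrt{2\pi}/w).
\end{equation}
So \eqref{eq:Pi} is the dominating point problem for $S^n$, restricted to the lattice and penalized by the length of the index.

Algorithm~\ref{alg:main} first solves one such problem to find the order of magnitude of $1/p$. This fixes a sampling intensity $t\in(0,\infty]$. A location $y$ is then assigned the sample size
\begin{equation}\label{eq:M}
M(y)=\min\{2^j:\ 0\le j\le\ell,\ 2^j\ge tL(y)\},
\end{equation}
with $M(y)=2^\ell$ if no such $j$ exists. A sequence of programs finds all hits $Y_m\in S$ with $m<M(Y_m)$. One further sample accounts for the part of $S$ outside $Q$.

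\begin{algorithm}[ht]
\KwIn{Predictor $g$, threshold $\gamma$, input law $N(\mu,\Sigma)$, a number $k\ge1$, a $1/(8k)$-admissible pair $(w,H)$.}
\KwOut{An estimate $Z$ of $p$.}
\nl Set $\ell=H+\lceil\log_2(8k)\rceil$. Solve $\Pi(2,2H+2\ell)$ and set $t=\frac83k\sqrt T$\;
\nl Draw an independent lattice with parameters $(1,\ell)$, and set $\mathcal A=\{0\}$\;
\nl Solve $\Pi(1,\ell)$ on this lattice with the cuts $m\notin\mathcal A$. If the optimal value is less than $2t$, add a minimizer to $\mathcal A$ and repeat this step\;
\nl Draw an independent $Y_*\sim N(0,2I_d)$ and return
\[
Z=\sum_{m\in\mathcal A}I(Y_m\in S)\frac{L(Y_m)}{M(Y_m)}+I(Y_*\in S\setminus Q)\,2^{d/2}e^{-|Y_*|^2/4}.
\]
\caption{Importance sampling on a random lattice.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $X\sim N(\mu,\Sigma)$ in any dimension, let $g$ be any measurable function, and let $p=P(g(X)\ge\gamma)>0$. For every $k\ge1$, the output of Algorithm~\ref{alg:main} is nonnegative and satisfies
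\[
E[Z]=p,\qquad E[Z^2]\le\left(1+\frac1k\right)p^2 .
\]
The expected number of optimization problems solved is at most $16k+2$.
\end{theorem}

Piecewise linearity is needed only to write these problems as MIPs. Unbiasedness holds even when $(w,H)$ is not admissible. As in \cite{BHLZ}, the result extends to Gaussian mixtures.

\begin{corollary}\label{cor:mix}
Let $X\sim\sum_{j=1}^r\pi_jN(\mu_j,\Sigma_j)$ and $p>0$. Let $Z_j$ be the output of an independent run of Algorithm~\ref{alg:main} for component $j$. Then $\sum_j\pi_jZ_j$ is unbiased, has variance at most $p^2/k$, and requires at most $r(16k+2)$ programs on average.
\end{corollary}

The first step of the algorithm is an estimator in its own right. The value of $\Pi(n,\ell)$ approximates $p^{-n}$ within a random factor whose tails do not depend on $n$. Taking the $n$th root makes this factor negligible.

\begin{theorem}\label{thm:single}
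In the setting of Theorem~\ref{thm:main}, let $(w,H)$ be $1/(2n)$-admissible. Let $T$ be the value of $\Pi(n,n(H+2))$, and put $\hat p_n=T^{-1/n}$. Then
\[
P\left(|\ln\hat p_n-\ln p|>\varepsilon\right)\le5e^{-n\varepsilon}\qquad\text{for }0<\varepsilon\le1 .
\]
If $n\ge3$, then also $E[(\hat p_n-p)^2]\le17p^2/n^2$.
\end{theorem}

The large deviations result of \cite{BHLZ} identifies $-\ln p$ with $\min_{y\in S}|y|^2/2$ up to a factor $1+o(1)$. By \eqref{eq:obj}, Theorem~\ref{thm:single} is a non-asymptotic counterpart with an arbitrarily small additive error. Its bias can be removed by the randomization of Rhee and Glynn \cite{RG}, without losing the rate $1/n$.

\begin{corollary}\label{cor:three}
Let $n\ge3$, and draw $G$ with $P(G=j)=2\cdot3^{-j}$ for $j\ge1$. Using independent lattices, each with an admissible pair as in Theorem~\ref{thm:single}, form
\[
Z'=\hat p_n+\tfrac12\,3^G\left(\hat p_{2^Gn}-\hat p_{2^{G-1}n}\right).
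\]
Then $Z'$ is unbiased with relative error at most $16/n$. It requires exactly three programs, which together contain $7n$ copies of the predictor on average.
\end{corollary}

Finally, suppose that one wants an estimator of the form \eqref{eq:IS} and can afford to list the pieces. Bounded relative error then follows from changing the shape of the mixture components. We use the familiar method of rounding a level set of a log-concave function (see \cite{LV}).

For a piece $S_i$, let $a_i$ be its point of least norm, and let $B_i=\{y\in S_i:|y|^2\le|a_i|^2+2\}$. For $j=1,\dots,d$, pick a unit vector $e_j$ orthogonal to $v_1,\dots,v_{j-1}$, and let $v_j$ maximize $|e_j^Tv|$ over $v\in B_i-a_i$. This takes $2d$ convex programs. Define
\[
\|v\|_i=\max_j\frac{|e_j^Tv|}{|e_j^Tv_j|},\qquad F_i(y)=\phi(a_i)\,e^{1-\|y-a_i\|_i}.
\]

\begin{proposition}\label{prop:iid}
Let $g$ be piecewise linear and $p>0$. With $\tilde f$ proportional to $\sum_iF_i$, the estimator \eqref{eq:IS} satisfies $Z\le e^22^d(d!)^2p$ almost surely. Hence $E[Z^2]/p^2\le e^22^d(d!)^2$ for all $g,\gamma,\mu,\Sigma$.
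\end{proposition}

The mixture weights are explicit, by \eqref{eq:intF} below. A draw from component $i$ is $a_i+\Gamma U$, where $\Gamma$ has the gamma law of shape $d+1$ and $U$ is independent and uniform on the parallelepiped $\{\|v\|_i\le1\}$.

\section{Optimization Formulation for Prediction Models}\label{sec:mip}

\subsection{Formulation of the Lattice Constraints}

Let $g$ be a forest, or a network built from affine, ReLU and pooling layers. For $y$ in a box, the condition $y\in S$ can be expressed by linear constraints with auxiliary continuous and binary variables \cite{TT,misic,BHLZ}. We replace strict inequalities by weak ones. The formulation is then exact outside finitely many hyperplanes, which the points $Y_m$ avoid almost surely.

Write $m=\sum_{j=1}^\ell2^{j-1}b_j$ and put $\theta_j=\{2^{j-1}\theta\}$. By \eqref{eq:obj}, $\Pi(n,\ell)$ is almost surely equivalent to
\begin{equation}\label{eq:MIP}
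\begin{aligned}
\min\quad&\tfrac12|y|^2+(\ln2)\textstyle\sum_{j=1}^\ell u_j\\
\text{s.t.}\quad&g(\mu+Ay^{(i)})\ge\gamma,\qquad i=1,\dots,n,\\
&y=w\Big(\xi+\textstyle\sum_{j=1}^\ell b_j\theta_j-z-\tfrac12\mathbf 1\Big),\qquad y\in[-w/2,w/2]^{nd},\\
&u_j\ge b_j\ \ (j\le\ell),\qquad u_j\ge u_{j+1}\ \ (j<\ell),\\
&b\in\{0,1\}^\ell,\qquad z\in\{0,\dots,\ell\}^{nd},\qquad u\in[0,1]^\ell .
\end{aligned}
\end{equation}
Indeed, the box constraint forces $z$ to be the integer part of $\xi+\sum_jb_j\theta_j$, so that $y=Y_m$. At the optimum $u_j=\max_{i\ge j}b_i$, so that $\sum_ju_j=\lambda(m)$. An index with digits $b'$ is excluded by the linear cut
\[
\sum_{j:b'_j=0}b_j+\sum_{j:b'_j=1}(1-b_j)\ge1 .
\]
Like the programs of \cite{BHLZ}, \eqref{eq:MIP} has a convex quadratic objective and linear constraints. Beyond the $n$ copies of the predictor, it has $\ell$ binary variables, $\ell$ continuous variables and $nd$ bounded integer variables.

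\subsection{Choice of Parameters}\label{sec:param}

Call $\kappa\ge2$ a \emph{scale bound} if every piece contains a cube $c+[-1/\kappa,1/\kappa]^d$ with $\|c\|_\infty\le\kappa$. Any larger number is again a scale bound.

\begin{proposition}\label{prop:param}
Let $g$ be piecewise linear and $p>0$.
\begin{enumerate}
\item[(a)] If $\kappa$ is a scale bound, then the following pair is $\eta$-admissible:
\[
w=\left\lceil4\sqrt{3d\kappa^2+\ln(1/\eta)}\right\rceil,\qquad H=\left\lceil d\log_2(w\kappa^4)\right\rceil .
\]
\item[(b)] If the pieces are defined by inequalities with integer coefficients and right-hand sides of absolute value at most $\Delta\ge1$, then $\kappa=(d+1)!\,(d\Delta)^{d+1}$ is a scale bound.
\item[(c)] With the other data fixed, there is a scale bound $\kappa=O(\gamma)$ as $\gamma\to\infty$. If instead $A=\sigma A_0$ and $\sigma\to0$, there is one with $\kappa=O(1/\sigma)$.
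\end{enumerate}
\end{proposition}

By (c), the choice $\kappa=\gamma^2$ is valid for any fixed piecewise linear $g$ and all large $\gamma$. Thus \eqref{eq:headline} holds under exactly the hypotheses of \cite{BHLZ}, with $O(d\log\gamma)$ additional variables for fixed $k$.

Part (b) covers every threshold. Suppose that the network or forest, together with $\mu,A,\gamma$, has a rational description of length $s$, with shared weights listed repeatedly. Once the activation pattern is fixed, each neuron is affine in $y$, and its coefficients are sums of at most $2^s$ products of distinct listed parameters. For a forest, the pieces are defined directly by the splits. In both cases one may take $\log\Delta$ to be a fixed polynomial in $s$. Hence $H$ is polynomial in $s$ and $\log(1/\eta)$, however small $p$ is.

\subsection{Precision and Solution Time}

Theorems~\ref{thm:main} and~\ref{thm:single} are stated in exact real arithmetic, as is the theorem of \cite{BHLZ}. The next result shows that few digits are needed to pose each program. Let $J$ be the number of hyperplanes in a collection that contains the facets of the pieces, and outside which both the description by pieces and the formulation of $S$ are exact.

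\begin{proposition}\label{prop:bits}
Truncate the coordinates of $\xi$ and $\theta$ to $\beta$ binary digits.
\begin{enumerate}
\item[(a)] With probability at least $1-2nd(J+2d)2^{2\ell-\beta}$, the feasible indices of $\Pi(n,\ell)$ are unchanged, and each $\ln\tau_m$ changes by at most $ndw^22^{\ell-\beta}$.
\item[(b)] Fix $n$ and rational $g,\mu,A$, and round $\ln2$ to $\beta$ digits. On the event in (a), the truncated program can be solved in time polynomial in $\ell$, $\beta$, the number of cuts, and the bit lengths of $\gamma$ and $w$.
\end{enumerate}
\end{proposition}

For a rational model, $\log J$ is polynomial in $s$. So Theorem~\ref{thm:single} and part (a) show that one MIP of bit length polynomial in $s$, $1/\varepsilon$ and $\log(1/\delta)$ determines $\ln p$ within $\varepsilon$, with probability at least $1-\delta$. For a fixed model, fixed accuracy and integer $\gamma\to\infty$, we may take $\ell$ and $\beta$ of order $\log\gamma$. Part (b) then gives a solution time polynomial in $\log\gamma$.

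When the model varies, some hard step is to be expected, because deciding whether $p>0$ is already NP-hard. To see this, encode a formula in conjunctive normal form by $g(x)=\min_{\text{clauses}}\max_{\text{literals}}(\pm x_i)$, and take $\gamma=0$.

\section{An Example}\label{sec:example}

The function $g(x)=\min_i|x_i|$ is computed by a ReLU network with $O(d)$ neurons. Its tail probability has a closed form, which makes it convenient for comparing guarantees.

\begin{proposition}\label{prop:lower}
Let $g(x)=\min_i|x_i|$, $X\sim N(0,I_d)$ and $\gamma>0$. The procedure of \cite{BHLZ} finds $2^d$ dominating points. If $\tilde f$ is any mixture of laws $N(a,I_d)$, the estimator \eqref{eq:IS} satisfies
\[
E[Z^2]/p^2\ge(\gamma/2)^d .
\]
If the mixture has fewer than $2^d$ components, then also $E[Z^2]/p^2\ge e^{\gamma^2/2}(\gamma/4)^d$.
\end{proposition}

So the polynomial growth in the theorem of \cite{BHLZ} cannot be removed by choosing other centers or weights. For $d=100$ and $\gamma=4$, that scheme solves at least $2^{100}$ programs and still has $E[Z^2]/p^2\ge2^{100}$. Algorithm~\ref{alg:main} with $k=1$ solves at most $18$ programs on average and has $E[Z^2]/p^2\le2$. For $\gamma\ge1$ we may take $\kappa=\gamma+1$, so each program has $O(d\log(d\kappa))$ variables.

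\section{Proof of Theorems}\label{sec:proofs}

Throughout, $q=P(Y\in S\cap Q)$, and $\psi$ is the density of $N(0,2I_d)$. If $y\notin Q$, then $|y|\ge w/2$. Hence, for an $\eta$-admissible pair,
\begin{equation}\label{eq:outside}
\frac{\phi(y)}{\psi(y)}=2^{d/2}e^{-|y|^2/4}\le\eta p\qquad(y\notin Q).
\end{equation}
Integrating against $\psi$ over $S\setminus Q$ gives $p-q\le\eta p$.

The first lemma is the basic property of random Weyl sampling \cite{ST}.

\begin{lemma}\label{lem:pair}
The points \eqref{eq:weyl} are uniform on $Q^n$ and pairwise independent.
\end{lemma}

\begin{proof}
Work on the torus $(\R/\Z)^{nd}$, and put $U_m=\xi+m\theta$. Given $\theta$, the point $U_m$ is uniform, so it is independent of $\theta$. For $m'\ne m$, the difference $U_{m'}-U_m=(m'-m)\theta$ is a function of $\theta$. It is uniform, because multiplication by a nonzero integer preserves the uniform law. Thus $U_{m'}$ is uniform given $U_m$.
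\end{proof}

\begin{lemma}\label{lem:first}
Let $(w,H)$ be $\eta$-admissible, and let $T$ be the value of $\Pi(n,\ell)$. Then
\begin{align}
P(Tp^n\le x)&\le x&&\text{for }x>0,\label{eq:low}\\
P(Tp^n>x)&\le\frac{2}{1+(1-\eta)^nx}&&\text{for }0<x\le2^{\ell-nH}.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Put $h=x/p^n$. Let $N$ be the number of $m<2^\ell$ with $Y_m\in S^n$ and $\tau_m\le h$, so that $T\le h$ if and only if $N\ge1$. Define
\[
D(y)=\#\{0\le m<2^\ell:\ 2^{\lambda(m)}\le hL_n(y)\}.
\]
Since each $Y_m$ is uniform,
\[
\nu:=E[N]=w^{-nd}\int_{(S\cap Q)^n}D(y)\,dy .
\]
For $0\le j\le\ell$, exactly $2^j$ indices satisfy $\lambda(m)\le j$. Therefore $D(y)=0$ if $hL_n(y)<1$, and otherwise $D(y)$ is the largest power of two not exceeding $\min\{hL_n(y),2^\ell\}$. In particular $D\le hL_n$. This gives $\nu\le hq^n\le x$, and \eqref{eq:low} follows from Markov's inequality.

Now let $x\le2^{\ell-nH}$. By admissibility, $hL_n\le2^{nH}x\le2^\ell$ almost everywhere on $S^n$. At such points $D\ge(hL_n-1)/2$. The set $(S\cap Q)^n$ has volume at most $w^{nd}$, so
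\[
1+\nu\ge1+\frac{hq^n-1}{2}\ge\frac{1+(1-\eta)^nx}{2}.
\]
By Lemma~\ref{lem:pair}, $N$ is a sum of pairwise independent indicators, so $E[N^2]\le\nu+\nu^2$. The Cauchy--Schwarz inequality gives $P(N\ge1)\ge\nu/(1+\nu)$. Hence $P(N=0)\le1/(1+\nu)$, which proves \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\eta=1/(8k)$ and $2^{H-\ell}\le1/(8k)$.

\emph{The first program.} Put $\zeta=p\sqrt T\in(0,\infty]$, so that $tp=\frac83k\zeta$. We apply Lemma~\ref{lem:first} to $\Pi(2,2H+2\ell)$. By \eqref{eq:low}, $P(\zeta\le x)\le x^2$, and therefore
\begin{equation}\label{eq:inv}
E[1/\zeta]\le\int_0^\infty\min\{1,u^{-2}\}\,du=2 .
\end{equation}
By \eqref{eq:up}, $P(\zeta>x)\le2/(1+c^2x^2)$ for $0<x\le2^\ell$, where $c=1-\eta\ge7/8$. Therefore
\begin{equation}\label{eq:trunc}
E[\min\{\zeta,2^\ell\}]\le\int_0^\infty\min\Big\{1,\frac2{1+c^2x^2}\Big\}dx=\frac{1+\pi/2}{c}<3 .
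\end{equation}
The second lattice and $Y_*$ are independent of $t$. We condition on $t$, with the convention $1/\infty=0$.

\emph{The indices found.} Step 3 finds indices in nondecreasing order of $\tau_m$. It stops after finding exactly those $m\ge1$ for which $Y_m\in S$ and $\tau_m<2t$. For $1\le m<2^\ell$, definition \eqref{eq:M} gives
\[
m<M(y)\iff2^{\lambda(m)}\le M(y)\iff2^{\lambda(m)-1}<tL(y).
\]
At $y=Y_m$, the last condition is $\tau_m<2t$. Also $0<M(y)$ always holds. Consequently $Z=W_*+\sum_{m=0}^{2^\ell-1}W_m$, where
\[
W_m=I\big(Y_m\in S,\ m<M(Y_m)\big)\frac{L(Y_m)}{M(Y_m)},\qquad
W_*=I(Y_*\in S\setminus Q)\frac{\phi(Y_*)}{\psi(Y_*)} .
\]

\emph{The mean.} For each $y$, exactly $M(y)$ indices satisfy $m<M(y)$. Hence
\[
\sum_mE[W_m\mid t]=w^{-d}\int_{S\cap Q}M(y)\frac{L(y)}{M(y)}\,dy=q .
\]
Since $E[W_*]=p-q$, we obtain $E[Z\mid t]=p$.

\emph{The variance.} Given $t$, each $W_m$ is a function of $Y_m$ alone. So the $W_m$ are pairwise independent, and they are independent of $W_*$. At every $y$, either $M(y)\ge tL(y)$ or $M(y)=2^\ell$. Thus, almost everywhere on $S$,
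\[
\frac{L}{M}\le\frac1t+2^{-\ell}L\le\frac1t+\frac p{8k}.
\]
It follows that
\[
\sum_mE[W_m^2\mid t]=\int_{S\cap Q}\frac{L(y)}{M(y)}\,\phi(y)\,dy\le\frac pt+\frac{p^2}{8k}.
\]
By \eqref{eq:outside}, $E[W_*^2]\le\eta p\,E[W_*]\le p^2/(8k)$. The conditional mean of $Z$ is constant, so \eqref{eq:inv} yields
\[
\frac{\Var(Z)}{p^2}=\frac{E[\Var(Z\mid t)]}{p^2}\le\frac3{8k}E[1/\zeta]+\frac1{4k}\le\frac1k .
\]

\emph{The number of programs.} The algorithm solves one program in Step 1, one for each nonzero index in $\mathcal A$, and one at which Step 3 stops. If $M(y)\ge2$, then $M(y)<2tL(y)$. Hence $M-1\le\min\{2tL,2^\ell\}$ everywhere, and
\[
E\big[\#\mathcal A-1\mid t\big]=w^{-d}\int_{S\cap Q}(M(y)-1)\,dy\le\min\{2tp,2^\ell\}\le\frac{16k}3\min\{\zeta,2^\ell\}.
\]
By \eqref{eq:trunc}, the right side has mean at most $16k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $p_j$ be the probability of the event under component $j$. It is positive, because all components have the same null sets. The estimator has mean $\sum_j\pi_jp_j=p$ and variance at most $\sum_j\pi_j^2p_j^2/k\le p^2/k$.
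\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Here $(1-\eta)^n\ge1/2$, and \eqref{eq:up} applies for $x\le4^n$. This range contains $e^{n\varepsilon}$ when $\varepsilon\le1$. Since $Tp^n=(p/\hat p_n)^n$, Lemma~\ref{lem:first} gives
\[
P(\hat p_n>e^\varepsilon p)\le e^{-n\varepsilon}\quad(\varepsilon>0),\qquad
P(\hat p_n<e^{-\varepsilon}p)\le4e^{-n\varepsilon}\quad(0<\varepsilon\le1).
\]
Adding these proves the first claim. For the second, use $\hat p_n\ge0$ and $1-u\le e^{-u}$ to get
\[
E\Big[\Big(\frac{\hat p_n}p-1\Big)^2\Big]\le\int_0^\infty\frac{2u\,du}{(1+u)^n}+\int_0^18ue^{-nu}\,du\le\frac2{(n-1)(n-2)}+\frac8{n^2}.
\]
For $n\ge3$, the right side is at most $17/n^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Let $\delta_j=\hat p_{2^jn}-\hat p_{2^{j-1}n}$. Theorem~\ref{thm:single} and the triangle inequality in $L^2$ give $E[\delta_j^2]\le153\cdot4^{-j}p^2/n^2$. Thus $\sum_jE|\delta_j|<\infty$, and
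\[
E[Z']=E[\hat p_n]+\sum_{j\ge1}E[\delta_j]=\lim_{j\to\infty}E[\hat p_{2^jn}]=p .
\]
The two terms of $Z'$ are independent, so
\[
\Var(Z')\le\frac{p^2}{n^2}\Big(17+\frac{153}2\sum_{j\ge1}(3/4)^j\Big)<\frac{256p^2}{n^2}.
\]
Finally $E[2^G]=4$, so the expected number of copies is $n+4n+2n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Fix a piece and drop the index $i$ from $a$, $B$, $F$ and the norm. The set $B$ is compact and convex with nonempty interior, so $e_j^Tv_j\ne0$ for all $j$. The matrix $(e_j^Tv_l)_{j,l}$ is triangular. Hence $V=(v_1,\dots,v_d)$ is invertible, $\|\cdot\|$ is a norm, and its unit ball has volume $2^d|\det V|$. This gives
\begin{equation}\label{eq:intF}
\int F=e\,2^d\,d!\,\phi(a)\,|\det V| .
\end{equation}
The set $B$ contains the simplex with vertices $a,a+v_1,\dots,a+v_d$, and $\phi\ge\phi(a)/e$ on $B$. Therefore $P(Y\in S_i)\ge\phi(a)|\det V|/(e\,d!)$, and so
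\[
\int F\le e^22^d(d!)^2P(Y\in S_i).
\]

We claim that $\phi\le F$ on $S_i$. Let $y\in S_i$. If $\|y-a\|\le1$, then $\phi(y)\le\phi(a)\le F(y)$. Otherwise take any $\rho$ with $1\le\rho<\|y-a\|$, and put $y'=a+(y-a)/\rho\in S_i$. By construction, $B-a$ lies in the unit ball of the norm, so $y'\notin B$. Convexity of $|\cdot|^2$ then gives
\[
|y|^2-|a|^2\ge\rho\,(|y'|^2-|a|^2)>2\rho .
\]
Letting $\rho$ increase to $\|y-a\|$ proves the claim.

It follows that $Z\le\sum_i\int F_i$ almost surely. The pieces have disjoint interiors, so this sum is at most $e^22^d(d!)^2p$. Multiplying by $Z$ and taking expectations bounds the second moment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:param}]
(a) Let $a$ be the point of least norm of a piece, and let $C$ be the cube in that piece. Then $|a|^2\le d\kappa^2$, and $|x|^2\le d(\kappa+1/\kappa)^2\le2d\kappa^2$ for $x\in C$. Put $\alpha=1/(2\kappa^2)$. The cube $(1-\alpha)a+\alpha C$ lies in the piece and has side $\kappa^{-3}$. By convexity, its points satisfy $|y|^2\le|a|^2+d$. Therefore
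\[
p\ge\kappa^{-3d}e^{-d/2}\phi(a)\ge\kappa^{-4d}\phi(a).
\]
This holds for every piece, so $L\le w^d\kappa^{4d}p\le2^Hp$ almost everywhere on $S$. Using $4\ln\kappa\le\kappa^2$ and $\ln(2\pi)\le\kappa^2$, we also get
\[
p\ge\kappa^{-4d}(2\pi)^{-d/2}e^{-d\kappa^2/2}\ge e^{-2d\kappa^2}.
\]
Hence $2^{d/2}e^{-w^2/16}\le\eta\,2^{d/2}e^{-3d\kappa^2}\le\eta p$.

(b) Write a piece as $\{y:f_j^Ty\le h_j\text{ for all }j\}$. Consider the linear program that maximizes $\rho$ subject to $\rho\le1$ and $f_j^Tc+\rho\|f_j\|_1\le h_j$ for all $j$. Its constraints say that $c+[-\rho,\rho]^d$ lies in the piece, so its value is positive. Its data are integers of absolute value at most $d\Delta$.

The optimal set contains a minimal face of the feasible polyhedron, and such a face is the solution set of a subsystem of equations. So some optimal $(c,\rho)$ is obtained by solving a nonsingular system of order at most $d+1$ and setting the other coordinates to zero. By Cramer's rule, each nonzero coordinate is a ratio of two nonzero integers of absolute value at most $(d+1)!(d\Delta)^{d+1}=\kappa$. Thus $\rho\ge1/\kappa$ and $\|c\|_\infty\le\kappa$.

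(c) Each piece has the form $\{y\in K:f^Ty+h\ge\gamma\}$, where $K$, $f$ and $h$ come from a finite list that does not depend on $\gamma$. If $f^Ty$ is bounded above on $K$, this set is empty for large $\gamma$. Otherwise the polyhedron $K$ has a recession direction $v$ with $f^Tv=1$. Fix a cube $C\subset K$, and let $h_0=\min_{y\in C}(f^Ty+h)$. For $\gamma\ge h_0$, the piece contains $C+(\gamma-h_0)v$. This cube has fixed size, and its center has norm $O(\gamma)$. For the second statement, replacing $A_0$ by $\sigma A_0$ dilates every piece by $1/\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
(a) Truncation moves each $\xi+m\theta$ by at most $\rho=2^{\ell-\beta}$ in the maximum norm. Express the $J$ hyperplanes in the coordinates of the unit cube, and add the $2d$ hyperplanes of its faces. If $U$ is uniform on $[0,1)^d$ and $f\neq0$, then $f^TU$ has density at most $1/\|f\|_\infty$. So $U$ is within distance $\rho$ of a hyperplane with normal $f$ with probability at most $2\rho\|f\|_1/\|f\|_\infty\le2d\rho$.

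Take a union bound over the $2^\ell$ indices, the $n$ blocks and the $J+2d$ hyperplanes. With the stated probability, every block of every point is farther than $\rho$ from every hyperplane. On this event no integer part changes and no block crosses a hyperplane, so the feasible indices are unchanged. Each coordinate of $Y_m$ has absolute value at most $w/2$ and moves by at most $w\rho$. Hence $|Y_m|^2/2$ changes by at most $ndw^2\rho$.

(b) If there are $c$ cuts, split the remaining indices into at most $\ell+1+c$ intervals on which $\lambda$ is constant. Choose one interval, and one of the boundedly many pieces for each block. Substituting $y=w(\xi+m\theta-z-\frac12\mathbf 1)$ leaves the minimization of a rational convex quadratic function over the points $(m,z)\in\Z^{1+nd}$ of a rational polytope. When the number of variables is fixed, such a problem can be solved in time polynomial in its bit length \cite{KP,heinz}. Add the index penalty to each optimum, and return the best one.
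\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\varphi$ and $\bar\Phi$ be the density and tail function of $N(0,1)$. The set $S$ is the disjoint union of the sets $S_v=\{y:v_iy_i\ge\gamma\text{ for all }i\}$ over $v\in\{-1,1\}^d$. Thus $p=2^d\bar\Phi(\gamma)^d$.

The points of least norm in $S$ are the $2^d$ vertices $\gamma v$. The procedure of \cite{BHLZ} repeatedly finds a point $a$ of least norm and removes the half-space $\{y:a^T(y-a)\ge0\}$. For $a=\gamma v$, this half-space contains $S_v$ and no other vertex. So the procedure finds exactly these $2^d$ points.

For $x\ge\gamma$ we have $\varphi(x)\ge\gamma\bar\Phi(x)$. Hence $\int_\gamma^\infty\varphi^2\ge\gamma\int_\gamma^\infty\varphi\bar\Phi=\gamma\bar\Phi(\gamma)^2/2$, and so $\int_{S_v}\phi^2\ge(\gamma/8)^dp^2$. Every mixture of laws $N(a,I_d)$ satisfies $\tilde f\le(2\pi)^{-d/2}\le2^{-d}$. Therefore
\[
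\int_{S_v}\phi^2/\tilde f\ge(\gamma/4)^dp^2 .
\]
Summing over $v$ gives the first bound.

If there are fewer than $2^d$ centers, some open orthant $\{a:v_ia_i>0\text{ for all }i\}$ contains none of them. Every center is then at distance at least $\gamma$ from $S_v$. So $\tilde f\le2^{-d}e^{-\gamma^2/2}$ on $S_v$, and the contribution of this set gives the second bound.
\end{proof}

\end{document}
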